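# PRIVACY OF MAXIMUM LIKELIHOOD ESTIMATION REGULARIZED BY SYNTHETIC DATA

Claude

*Autonomous unpublished manuscript*

A catalytic prior stabilizes logistic regression by adding $M$ random synthetic records, of total weight $\tau$, to the $n$ observed ones. The randomness that these records leave in the Maximum A Posteriori (MAP) estimator has been treated as an error to be kept small. We ask whether it hides the individuals in the sample. For Gaussian synthetic covariates, we prove that the exact MAP estimator is differentially private with no other noise, ridge penalty or constraint. When $\tau$ and $M$ are suitable multiples of the dimension $p$, the observed responses are protected at a level that depends on neither $n$ nor $p$. Entire records are also protected when $n$ is proportional to $p$, but not when $n$ is much larger: at a fixed noise level, the sharp requirement is $\tau\gtrsim\sqrt{np}$. For $\tau\gg\sqrt{p(n+p)}$, the worst-case privacy profile converges to that of an explicit Gaussian mechanism. We also give tunings that are private and attain the optimal estimation rate up to a factor $\log(1/\delta)$.

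*Keywords and phrases:* synthetic data, catalytic prior, differential privacy, logistic regression, exact asymptotics.

## 1. Introduction

Artificial observations are an old remedy for an unstable likelihood. The catalytic prior of Huang et al. (2020) draws them at random from a simple model and gives them a small weight. Li and Huang (2024) developed the frequentist theory of the resulting MAP estimator, including its existence, its rate of convergence and its exact high-dimensional limit.

Unlike ridge or lasso estimates, this estimator is random even when the observed data are fixed. Li and Huang measure how far the synthetic draw can move it. We study the opposite question: whether the draw moves it enough to mask the contribution of one observed individual. If so, an analyst who fits the model with standard software and discards the synthetic records has already run a privacy mechanism.

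### 1.1. *The MAP estimator as a randomized mechanism*

Let $\rho(t)=\log(1+e^t)$. For an observed dataset $\mathcal D=\{(X_i,Y_i)\}$, the MAP estimator is

$$
\widehat\beta(\mathcal D)=\arg\min_{\beta\in\mathbb R^p}\Big\{\sum_i\big[\rho(X_i^\top\beta)-Y_iX_i^\top\beta\big]+\frac\tau M\sum_{j=1}^M\big[\rho(X_j^{*\top}\beta)-Y_j^*X_j^{*\top}\beta\big]\Big\}.
$$

If there is no minimizer, the output is a symbol $\perp$.

**CONDITION 1.** The dataset has at most $n$ records, with $Y_i\in\{0,1\}$ and $\|X_i\|\le R$, where $n,R\ge1$.

**CONDITION 2.** The $X_j^*\sim\mathcal N(0,I_p)$ and $Y_j^*\sim\mathrm{Bern}(1/2)$ are independent of each other and of $\mathcal D$, and they are not released.

Condition 1 allows separable data and $p>n$. Standardized covariates correspond to $R^2\asymp p$. Condition 2 is the non-informative scheme of Li and Huang (2024, Condition 8), and it is relaxed in Section 6.

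For a class of ordered pairs $(\mathcal D,\bar{\mathcal D})$, the *privacy profile* is

$$
\delta(\varepsilon)=\sup_{(\mathcal D,\bar{\mathcal D})}\sup_E\big[\mathbb P(\widehat\beta(\mathcal D)\in E)-e^\varepsilon\,\mathbb P(\widehat\beta(\bar{\mathcal D})\in E)\big].
$$

Thus $(\varepsilon,\delta)$-differential privacy means $\delta(\varepsilon)\le\delta$ (Dwork and Roth, 2014). We write $\delta_{\rm lab}$ when the datasets differ in one response, which is label privacy (Chaudhuri and Hsu, 2011). We write $\delta_{\rm rec}$ when they may also differ by the insertion or deletion of one record. Three quantities govern the results:

$$
\mu=\frac{2R\sqrt M}{\tau},\qquad L=1+\frac n\tau,\qquad J=\frac{R^2L}{\tau}.
$$

We ask four questions. 1. Do the synthetic data hide an individual's response? 2. Do they hide whether the individual took part? 3. What is the exact level of protection? 4. What does it cost in accuracy?

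### 1.2. *Our contribution*

1. Responses are protected with $\varepsilon\lesssim\mu\sqrt{\log(1/\delta)}+\mu^2$, for every $n$, once $M\gtrsim p+\log(1/\delta)+\mu^2$. For standardized covariates and the usual scaling $\tau\asymp M\asymp p$, the parameter $\mu$ is of constant order.
2. For $R^2\asymp p$ and $\mu\asymp1$, entire records are protected if and only if $\tau\gtrsim\sqrt{np}$. In the regime $n\asymp\tau\asymp M\asymp p$, they are protected whenever $M/p$ stays above 2.
3. For $R^2\asymp p$, $\mu\asymp 1$ and $J\to0$, both profiles approach the profile of the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$. In particular, the factor 2 in $\mu$ is exact.
4. Suitable tunings are $(\varepsilon,\delta)$-private and have squared error of order $p/n+p^2\log(1/\delta)/(n\varepsilon)^2$.

The synthetic log-likelihood is a random nonquadratic function. The same records generate its gradient and its Hessian, and the Hessian can be nearly singular. Our proof expands the Jacobian in the density of $\widehat\beta$ by the Cauchy–Binet formula. Each term involves at most $p$ synthetic records, so the remaining records act as independent additive noise. We move these records to cancel the effect of one individual. Only the second derivative of the resulting log-likelihood ratio has to be estimated, because the fact that densities integrate to at most one then controls the first.

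### 1.3. *Related literature*

The closest result is due to Sheffet (2015, Theorem 4.1): appending $p+O(\varepsilon^{-2}\log(1/\delta))$ Gaussian records makes the second-moment matrix, and hence least squares, private. That proof uses the Wishart density of a finite-dimensional summary which determines the estimator. The logistic likelihood has no such summary. Li and Liu (2021) treat general losses by planting a privacy noise vector in specially designed pseudo-observations. Their analysis rests on a second-order expansion as the number of pseudo-observations grows. Our results concern the exact minimizer, with ordinary i.i.d. synthetic records whose number is linear in $p$.

Objective perturbation adds a random linear term and a ridge penalty (Chaudhuri, Monteleoni and Sarwate, 2011; Kifer, Smith and Thakurta, 2012). Its analysis was sharpened by Redberg, Koskela and Wang (2023) and carried to proportional dimensions by Dwork, Tankala and Zhang (2024). Cortild and Cartis (2026) use a random quadratic term. These analyses need uniform strong convexity, which a catalytic prior does not provide. The privacy of posterior sampling (Wang, Fienberg and Smola, 2015) comes from the draw, and does not apply to a posterior mode.

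From objective perturbation we borrow the change of variables through the gradient and the use of the matrix determinant lemma. Expressing the density of an M-estimator through an expected Hessian determinant is classical (Skovgaard, 1990).

### 1.4. *Organization and notation*

Sections 2 and 3 treat responses and entire records. Section 4 gives the asymptotic results, Section 5 discusses tuning, and Section 6 considers informative synthetic data. Section 7 lists open questions. The appendices contain the proofs.

We write $\Phi$ for the standard normal distribution function, $N$ for an independent standard normal variable, and $\mathbf e_k$ for a coordinate vector. Positive constants $c,C$ may change between appearances and are absolute unless stated otherwise.

## 2. Privacy of the responses

At $\beta=0$, the gradient of the synthetic loss has law $\mathcal N(0,\tau^2I_p/(4M))$. Changing one response moves the gradient of the observed loss by at most $R$. The ratio of these two scales is $\mu$. Our first result shows that $\mu$ controls privacy however far the estimator lies from the origin. For $\ell\ge1$, put

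$$
\eta=\sqrt{(p+\ell+\mu^2)/M}.\tag{1}
$$

**THEOREM 2.1.** *Suppose Conditions 1 and 2 hold and $\eta\le c$. With $\varepsilon_\ell=C(\mu\sqrt\ell+\mu^2)$,*

$$
\delta_{\rm lab}(\varepsilon_\ell)\le3e^{-\ell}.
$$

The sample size appears in neither the hypothesis nor the bound. If $R^2\asymp p$, then $O(p)$ synthetic records of total weight $O(p)$ protect every response in an arbitrarily large dataset.

**REMARK 1.** The stability bound of Li and Huang (2024, Theorem 2.2) decreases as $1/M$, while $\mu^2$ increases as $M$. At a fixed weight, making the estimator more reproducible weakens the privacy guarantee.

## 3. Privacy of entire records

### 3.1. *An upper bound*

Changing a response leaves the Hessian of the loss unchanged. Deleting a record does not, and this has a further cost.

**THEOREM 3.1.** *Under the conditions of Theorem 2.1, let*

$$
\kappa=1+CJ\exp\{C\eta^2\log(1/\eta)L\}.\tag{2}
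$$

*Then $\delta_{\rm rec}(\varepsilon_\ell+\log\kappa)\le3\kappa e^{-\ell}$.*

### 3.2. *The threshold for the synthetic weight*

The dependence on $n$ in Theorem 3.1 is unavoidable. Separable data can push $\|\widehat\beta\|$ to order $n/\tau$. There the synthetic loss has little curvature, and one record can hold the estimate close to its own hyperplane, which reveals its presence.

**THEOREM 3.2.** *Suppose Conditions 1 and 2 hold, $n,p\ge2$ and $M\ge Cp$. For every $\varepsilon\ge0$,*

$$
\delta_{\rm rec}(\varepsilon)\ge\frac\mu4\,\Phi'\Big(\frac{3\mu}2\Big)-e^\varepsilon\Big(\frac{13\mu\tau^2}{R^2n}+3e^{-cM}\Big).
$$

For $\mu\asymp1$ and $n\ge\tau$, a small $\delta$ therefore forces $\varepsilon\ge\min(\log J,cM)-O(1)$. The two theorems together locate the threshold.

**COROLLARY 3.3.** *Consider a sequence of problems as in Theorem 3.2 with $M\to\infty$, $R^2\asymp p$ and $\mu\asymp1$. Then*

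$$
\lim_{\varepsilon\to\infty}\limsup\delta_{\rm rec}(\varepsilon)=0\quad\text{if and only if}\quad\tau\gtrsim\sqrt{np}.
$$

With $\tau\asymp M\asymp p\to\infty$ and $n/p\to\infty$, the same estimator thus conceals what a person answered and can disclose that the person took part.

## 4. Characterization in asymptotic regimes

### 4.1. *The linear regime*

The preceding results need $M/p$ to exceed an unspecified constant. When $n\lesssim\tau$, any constant above 2 suffices.

**THEOREM 4.1.** *Suppose Conditions 1 and 2 hold, $M\ge(2+\iota)p$ for some $\iota>0$, and $L\le L_0$. There are $c,C$ depending only on $(\iota,L_0)$ such that, if $\ell\ge1$ and $\ell+\mu^2\le cM$, then*

$$
\delta_{\rm rec}\big(C(\mu\sqrt\ell+\mu^2)+\log(1+CJ)\big)\le3(1+CJ)e^{-\ell}.
$$

This covers the setting of Li and Huang (2024, Theorem 4.3), where $M/p>2$ ensures existence. Clipping their Gaussian observed covariates at $R=\sqrt{2p}$ changes nothing with probability tending to one, and $\mu$ and $J$ are then constants. Their limit theorem therefore describes the exact error of a differentially private estimator.

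### 4.2. *Exact asymptotics of the privacy profile*

The Gaussian mechanism with signal-to-noise ratio $\mu$ has the profile (Dong, Roth and Su, 2022)

$$
\delta^{\rm G}_\mu(\varepsilon)=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\,\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big).
$$

**THEOREM 4.2.** *Under Conditions 1 and 2, suppose $\mu\to\mu_0\in(0,\infty)$ and $pL^2/M\to0$. Then $\delta_{\rm lab}(\varepsilon)\to\delta^{\rm G}_{\mu_0}(\varepsilon)$ for every $\varepsilon\ge0$. If also $J\to0$, then $\delta_{\rm rec}(\varepsilon)\to\delta^{\rm G}_{\mu_0}(\varepsilon)$.*

For $R^2\asymp p$ we have $pL^2/M\asymp J^2$, so both assumptions reduce to $\tau\gg\sqrt{p(n+p)}$. The limit holds for the worst case over all datasets and all tests, although $\widehat\beta$ itself need not be approximately Gaussian.

## 5. Tuning for privacy and accuracy

We now allow $X_j^*\sim\mathcal N(0,\varsigma^2I_p)$. After rescaling $\beta$, the privacy results apply with $R/\varsigma$ in place of $R$. The next condition is used only for accuracy.

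**CONDITION 3.** There are $n$ fixed covariate vectors, $R^2\le C_2p$, and the responses are drawn independently from the logistic model with $\|\beta_0\|\le C_2$. On the unit ball around $\beta_0$, the Hessian of the observed loss is at least $c_2nI_p$.

Let $\mathcal R=\mathbb E\min(1,\|\widehat\beta-\beta_0\|^2)$, where $\perp$ counts as an error of 1.

**PROPOSITION 5.1.** *Under Conditions 1 and 3, with $C$ depending only on $(c_2,C_2)$,*

$$
\mathcal R\le C\Big(\frac pn+\frac{\tau^2\varsigma^2p}{Mn^2}+\frac{\tau^2\varsigma^4}{n^2}\Big).
$$

For $\varsigma=1$ and $n\ge p$, the threshold tuning $\tau\asymp\sqrt{np}$, $M\asymp n$ therefore keeps the rate $p/n$. A prescribed privacy level can be reached as follows.

**COROLLARY 5.2.** *Assume Condition 1. Let $\varepsilon,\delta\in(0,1]$ and $\ell=\log(6/\delta)$, and let $K$ be a sufficiently large absolute constant.*

(i) *If $\ell\le p$, the choice $\varsigma=1$, $M=\lceil Kp\rceil$, $\tau=KR\sqrt{\ell M}/\varepsilon$ gives $\delta_{\rm lab}(\varepsilon)\le\delta$.*

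(ii) *The choice $M\ge n+K(p+\ell)$, $\varsigma=R/\sqrt{\ell M}$, $\tau=K\ell M/\varepsilon$ gives $\delta_{\rm rec}(\varepsilon)\le\delta$.*

*Under Condition 3, both choices give $\mathcal R\lesssim p/n+p^2\ell/(n\varepsilon)^2$.*

Up to the factor $\ell$, this is the order of the minimax lower bound for record-level privacy in generalized linear models (Cai, Wang and Zhang, 2023). The rate itself is not new. The corollary shows that synthetic-data regularization alone attains it.

## 6. Extension to informative synthetic data

Only a fraction of the synthetic records has to be Gaussian.

**COROLLARY 6.1.** *Suppose the synthetic records are i.i.d., independent of $\mathcal D$ and not released. Suppose the law of $(1-2Y^*)X^*$ dominates the measure $q\,\mathcal N(0,\Sigma)$, where $q>0$ and $\Sigma\succ0$. If Condition 1 holds for the covariates $\Sigma^{-1/2}X_i$, then Theorems 2.1 and 3.1 hold with $c,C$ depending on $q$ and with 3 replaced by 4.*

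For standard Gaussian synthetic covariates, this covers any response generator whose probabilities stay away from 0 and 1. It also covers responses from a logistic model with coefficient $\beta_s$, as in Li and Huang (2024, Condition 9). In that case, with $u=\beta_s/\|\beta_s\|$, the density of $(1-2Y^*)X^*$ relative to $\mathcal N(0,I_p)$ is

$$
2\rho'(-g^\top\beta_s)\ge e^{-\|\beta_s\|^2/2}e^{-(u^\top g)^2/2}.
$$

One may therefore take $\Sigma=I_p-uu^\top/2$ and $q=2^{-1/2}e^{-\|\beta_s\|^2/2}$. With $\tau=M$, this is a guarantee for the ordinary maximum likelihood estimator: $M$ such records, if unknown to the adversary, protect the other responses with $\mu=2R/\sqrt M$.

## 7. Discussion

The synthetic data in a catalytic prior supply both regularization and privacy. The ratio $\sqrt M/\tau$ sets the noise level, and $R^2n/\tau^2$ decides whether protection extends from responses to participation.

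The guarantees concern the exact minimizer and a fresh, secret synthetic sample for each release. The finite-sample constants have not been optimized. A guarantee of constant order can also be numerically weak: $\tau=p$, $M=20p$ and $R^2=p$ give $\mu\approx8.9$.

Three questions remain open. First, Theorem 2.1 may hold whenever $M/p$ stays above 2, without a bound on $n$. Second, the exact limiting profile for fixed $M/p$ is unknown. Third, our results do not cover synthetic covariates that are discrete, have a constant intercept coordinate, or are resampled from the confidential data.

## APPENDIX A: PRELIMINARIES

Put $w=\tau/M$, $z_i=(1-2Y_i)X_i$ and $G_j=(1-2Y_j^*)X_j^*$. Since $\rho(t)-t=\rho(-t)$, the estimator minimizes $F+\Pi$, where

$$
F(\beta)=\sum_i\rho(z_i^\top\beta),\qquad\Pi(\beta)=w\sum_j\rho(G_j^\top\beta).
$$

The matrix $G$ with rows $G_j$ is standard Gaussian, so $\nabla^2\Pi\succ0$ everywhere, almost surely.

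Fix an ordered pair of neighboring datasets with losses $F$ and $\bar F$. Then

$$
\nabla\bar F=\nabla F+t_*(\beta)z,\qquad\|z\|\le R,\quad0\le t_*\le1.
$$

For a changed response, $z=-z_i$ and $t_*=1$. For an insertion or a deletion, $z=z_i$ or $z=-z_i$ respectively, and $t_*=\rho'(z_i^\top\beta)$. Let $A(\beta)=\nabla^2\bar F$ for a deletion and $A(\beta)=\nabla^2F$ otherwise. In all cases $A$ is positive semidefinite and is dominated by both Hessians.

For $\beta\ne0$, write $b=\|\beta\|$ and $u=\beta/b$, and decompose vectors as $v=v_\parallel u+v_\perp$.

### A.1. *A regularity event*

Let $\gamma=\mathcal N(0,I_p)$, and let $\gamma_M$ be the empirical law of the $G_j$.

**LEMMA A.1.** *Let $\ell\ge1$, and let $\eta$ be any number with $\sqrt{(p+\ell)/M}\le\eta\le c$. On an event $\mathcal G$ of probability at least $1-e^{-\ell}$:*

(a) *$\|G\|_{\rm op}\le(1+C\eta)\sqrt M\le2\sqrt M$ and $\|\sum_jG_j\|\le C\eta M$.*

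(b) *For every intersection $H$ of at most three half-spaces, $|\gamma_M(H)-\gamma(H)|\le C\eta$. If $\gamma(H)\ge C\eta^2\log(1/\eta)$, then also $\gamma_M(H)\ge\gamma(H)/2$.*

(c) *$\Pi(\beta)\ge\tau\|\beta\|/8$. For $\|v\|\le\tau/16$, the function $F+\Pi+v^\top\beta$ has a minimizer, of norm at most $12L$.*

(d) *$\nabla^2\Pi\succeq c\tau I_p$ on the unit ball. For $\|\beta\|\le12L$, we have $1+\rho''(z^\top\beta)\,z^\top(\nabla^2\Pi)^{-1}z\le\kappa$, with $\kappa$ as in (2).*

**PROOF.** Part (a) consists of standard Gaussian bounds. The sets in (b) have VC dimension $O(p)$. The first claim in (b) follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality. The second follows from the relative VC inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), which gives, uniformly in $H$,

$$
\gamma(H)-\gamma_M(H)\le C\sqrt{\gamma(H)\{p\log(eM/p)+\ell\}/M}.
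$$

By (b), at least $M/8$ indices satisfy $G_j^\top u\ge1$. This proves the lower bound on $\Pi$. The rest of (c) follows from $F\ge0$ and $(F+\Pi)(0)\le(n+\tau)\log2$.

For (d), let $B=\max(1,b)$ and $h=\max\{1/B,C\eta^2\log(1/\eta)\}\le1$. Take $v$ with $v_\parallel\ge0$. The set

$$
H=\{g:\ h/2\le u^\top g\le h,\ v_\perp^\top g\ge\|v_\perp\|\}
$$

has $\gamma(H)\ge ch$. On $H$ we have $\rho''(\beta^\top g)\ge e^{-Bh}/4$ and $(v^\top g)^2\ge\|v_\perp\|^2+h^2v_\parallel^2/4$. Hence (b) gives

$$
v^\top\nabla^2\Pi\,v\ge\frac{c\tau}B\,e^{-C\eta^2\log(1/\eta)B}\big(\|v_\perp\|^2+v_\parallel^2/B^2\big).
$$

The case $B=1$ is the first claim. For the second, invert this bound and use $\rho''(bz_\parallel)(\|z_\perp\|^2+B^2z_\parallel^2)\le CR^2$, which holds because $y^2\rho''(y)$ is bounded and $R\ge1$. ∎

From now on $\eta$ is given by (1), unless stated otherwise.

### A.2. *A mixture representation of the density*

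We use a vanishing perturbation to justify the density formula. Let $\zeta$ be independent and uniform on the ball of radius $r\le\tau/32$, with density $\chi$. For constant $t$, let $\widetilde\beta_t$ minimize $F+\Pi+(tz-\zeta)^\top\beta$. Let $\bar\beta$ minimize $\bar F+\Pi-\zeta^\top\beta$. It suffices to prove, for all small $r$ and all Borel $E\subset\mathbb R^p$,

$$
\mathbb P(\mathcal G,\widetilde\beta_0\in E)\le e^\varepsilon\,\mathbb P(\bar\beta\in E)+\delta.\tag{3}
$$

Indeed, as $r\to0$, a perturbed minimizer converges to the unperturbed one if the latter exists. Otherwise it has no finite limit point. So (3) passes to the limit for continuous compactly supported test functions with values in $[0,1]$, and then for Borel sets by regularity. Since $\widehat\beta(\mathcal D)$ exists on $\mathcal G$, the pair contributes at most $\delta+e^{-\ell}$ to the profile at $\varepsilon$.

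Given $G$, the map $\nabla F+\nabla\Pi$ is injective with positive definite Jacobian. Therefore $\widetilde\beta_t$ has the conditional subprobability density

$$
\det(\nabla^2F+\nabla^2\Pi)\,\chi(\nabla F+tz+\nabla\Pi).\tag{4}
$$

Apply the Cauchy–Binet formula to the matrix whose columns are those of $A^{1/2}$ and the vectors $\{w\rho''(G_j^\top\beta)\}^{1/2}G_j$. Grouping the squared minors by the set $S$ of synthetic columns used gives

$$
\det(A+\nabla^2\Pi)=\sum_{|S|\le p}\Delta_S(\beta,G_S),\qquad\Delta_S\ge0.\tag{5}
$$

For fixed $(\beta,S)$, summarize the other records by

$$
\xi=(u^\top G_j)_{j\notin S},\qquad s=\sum_{j\notin S}\rho'(b\xi_j)(G_j)_\perp .
$$

Set $U(\xi)=\sum_{j\notin S}\xi_j\rho'(b\xi_j)$ and $V(\xi)=\sum_{j\notin S}\rho'(b\xi_j)^2$. These records contribute $w(Uu+s)$ to $\nabla\Pi$. The pair $(\xi,s)$ is independent of $G_S$ and has density

$$
\pi(\xi,s)\propto e^{-\|\xi\|^2/2}\,V^{-(p-1)/2}\,e^{-\|s\|^2/(2V)}.
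$$

Define a measure on tuples $(\beta,S,G_S,\xi,s)$, with counting measure in $S$, by

$$
dQ_t=\Delta_S\;\chi\Big(\nabla F+tz+w\sum_{j\in S}\rho'(G_j^\top\beta)G_j+w(Uu+s)\Big)\,\pi(\xi,s)\,d\xi\,ds\,d\gamma^{\otimes S}\,d\beta .
$$

Here $t$ may depend on $\beta$. By (4), its analogue for $\bar F$, (5) and the monotonicity of the determinant,

$$
Q_t\text{ has mass at most 1 for constant }t,\qquad Q_{t_*}(\beta\in E)\le\mathbb P(\bar\beta\in E).\tag{6}
$$

Let $\mathcal T_K$ be the set of tuples with $0<b\le12L$ and

$$
\sup_x\Big|\frac{\#\{j\notin S:\xi_j\le x\}}M-\Phi(x)\Big|\le K\eta,\quad\Big|\sum_{j\notin S}\xi_j\Big|\le K\eta M,\quad\|\xi\|^2\le KM,\quad\|s\|\le K\sqrt\eta\,M.
$$

Put $\kappa_*=\kappa$ for a deletion and $\kappa_*=1$ otherwise.

**LEMMA A.2.** *There is an absolute $K_0\ge1$ such that, for constant $|t|\le\eta\tau/R$,*

$$
\mathbb P(\mathcal G,\widetilde\beta_t\in E)\le\kappa_*\,Q_t(\mathcal T_{K_0},\beta\in E).\tag{7}
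$$

**PROOF.** On $\mathcal G$, Lemma A.1(c) gives $\|\widetilde\beta_t\|\le12L$. By part (d) and the matrix determinant lemma, the determinant in (4) is at most $\kappa_*$ times the one in (5). It remains to show that on $\mathcal G$, every $(\beta,S)$ with $0<b\le12L$ gives a tuple in $\mathcal T_{K_0}$.

Removing $S$ changes counts by at most $p\le\eta^2M$. It changes $\sum\xi_j$ and $s$ by at most $\sqrt p\,\|G\|_{\rm op}\le2\eta M$. So we may take $S=\emptyset$, and the first three conditions follow from (a) and (b).

For the last condition, take a unit vector $v\perp u$ and truncate $v^\top g$ to $[-k,k]$. The product of this truncation with $\rho'(bu^\top g)$ has Gaussian mean zero. It is a signed mixture, of total mass at most $2k$, of indicators of intersections of two half-spaces. Its empirical mean is therefore at most $Ck\eta$. The truncation error is at most $M^{-1}\sum_j(v^\top G_j)^2/k\le4/k$. Choose $k=\eta^{-1/2}$. ∎

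### A.3. *Moving the remaining records*

Let $\xi^\theta$ be obtained by running a scalar flow $\dot x=f(x)$ for time $\theta$ in each coordinate of $\xi$. The fields $f$ that we use may depend on $b$, and are either smooth and bounded or equal to $\max(x,0)$. In the latter case we ignore the null set where some $\xi_j=0$. Write $U(\theta)=U(\xi^\theta)$, $V(\theta)=V(\xi^\theta)$ and

$$
W(\theta)=\log\det(\partial\xi^\theta/\partial\xi)-\|\xi^\theta\|^2/2.
$$

Define $\theta(t)$ by $U(\theta(t))=U(0)-tz_\parallel/w$. Let $T_t$ fix $(\beta,S,G_S)$ and send $(\xi,s)$ to $(\xi^{\theta(t)},s_t)$, where $s_t=s-tz_\perp/w$.

**LEMMA A.3.** *Suppose that on a measurable set $\mathcal T$, for $|\theta|\le2\theta_0$,*

$$
U',V\ge c_1M,\qquad|W'|,|W''|,|U''|,|V'|\le C_1M,\qquad|U'''|,|V''|\le C_1L_1M,\qquad\|s\|\le\varrho M,
$$

*where $L_1\ge1$ and $\varrho\ge c_1\theta_0$. For $|t|\le t_0=c_1\theta_0\tau/R$, possibly depending on $\beta$, and measurable $\mathcal A\subset\mathcal T$,*

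$$
Q_t(T_t\mathcal A)=\int_{\mathcal A}e^{\Lambda(t)}\,dQ_0.\tag{8}
$$

*Here $\Lambda$ depends on the tuple, $\Lambda(0)=0$, and*

$$
\Lambda''(t)=\frac{z_\parallel^2}{w^2U'^2}\Big(W''-\frac{W'U''}{U'}\Big)-\frac{\|z_\perp\|^2}{w^2V}+O\Big(\mu^2\big\{\varrho+L_1(\varrho^2+p/M)\big\}\Big).\tag{9}
$$

*The functions are evaluated at $\theta(t)$, and the implied constant depends only on $(c_1,C_1)$.*

**PROOF.** Since $|t|R/w\le c_1\theta_0M$, there is a unique solution $\theta(t)$ in $[-\theta_0,\theta_0]$, and $\|s_t\|\le2\varrho M$. If two points of $\mathcal T$ have the same image, their $\xi$-components lie on one orbit, at most time $2\theta_0$ apart, and have the same value of $U$. As $U'>0$, they coincide. So $T_t$ is injective.

By the matrix determinant lemma, the Jacobian of $\xi\mapsto\xi^{\theta(t)}$ is $\det(\partial\xi^\theta/\partial\xi)(1+\partial_f\theta)$, where $\partial_f$ denotes differentiation with respect to the starting point along the flow. Differentiating the equation for $\theta(t)$ in this direction gives $U'(\theta)(1+\partial_f\theta)=U'(0)$.

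The map $T_t$ preserves $\Delta_S$. It also carries the argument of $\chi$ in $Q_0$ to the same value in $Q_t$. Hence (8) holds with $\Lambda(t)=\lambda(t)-\lambda(0)$, where

$$
\lambda(t)=W-\log U'-\frac{p-1}2\log V-\frac{\|s_t\|^2}{2V}.
$$

We have $\dot\theta=-z_\parallel/(wU')=O(R/\tau)$, $\ddot\theta=-\dot\theta^2U''/U'$ and $R^2/\tau^2=\mu^2/(4M)$. Differentiating $W$ twice in $t$ gives the first term of (9). The two logarithms contribute $O(\mu^2L_1p/M)$. The last term of $\lambda$ contributes $-\|z_\perp\|^2/(w^2V)$, a cross term $O(\varrho\mu^2)$, and a term $O(L_1\varrho^2\mu^2)$ from the second derivative of $1/V$. ∎

Let $\psi(y)=y\rho'(y)$. We use two flows on $\mathcal T_K$, for a fixed $K\ge1$ and small enough $\eta$. For both, $c_1=1/20$, $\theta_0=20\eta$ and $\varrho=K\sqrt\eta$, so that

$$
t_0=\eta\tau/R\ge2\max(1,\sqrt\ell/\mu).
$$

**LEMMA A.4.** *On $\mathcal T_K$, Lemma A.3 applies to the following flows.*

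(i) *For the dilation $f(x)=\max(x,0)$, it gives $|\Lambda''|\le C\mu^2$.*

(ii) *For the translation $f=1$, if $\eta L\le1$, it gives $\Lambda''=-\nu_\beta^2+O(\mu^2\sqrt{\eta L})$, where*

$$
\nu_\beta^2=\frac M{\tau^2}\Big(4z_\parallel^2+\frac{\|z_\perp\|^2}{\mathbb E[\rho'(bN)^2]}\Big)\le\mu^2 .
$$

**PROOF.** (i) Only positive coordinates move, and on them $\partial_\theta=x\partial_x$. At least $M/8$ coordinates exceed 1. Since $\rho',\psi'\ge1/2$ on $[0,\infty)$, we get $U',V\ge M/20$.

The functions $y^k\rho^{(k+1)}(y)$ are bounded. So, uniformly in $b$, the first three derivatives of $U$ are $O(\sum|\xi_j|)=O(M)$, and the first two derivatives of $V$ are $O(M)$. Also $W',W''=O(M+\|\xi\|^2)=O(M)$. Apply (9) with $L_1=1$.

(ii) For a function $\phi$ of bounded variation and $|\theta|\le40\eta$, integration by parts gives, uniformly in $b$,

$$
M^{-1}\sum_{j\notin S}\phi(b(\xi_j+\theta))=\mathbb E\phi(bN)+O(\eta).
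$$

The identity $\psi(y)-\psi(-y)=y$ implies $\mathbb E\psi'(bN)=1/2$. Hence $U'=M(1/2+O(\eta))$. Similarly $V=M(\mathbb E[\rho'(bN)^2]+O(\eta))$, and $\mathbb E[\rho'(bN)^2]\ge1/4$ by Jensen's inequality.

The absolute values of $\psi''$, $\psi'''$, $(\rho'^2)'$ and $(\rho'^2)''$ are integrable and of bounded variation, so their averages above are $O(1/b+\eta)$. As $b\le12L$, this gives $U'',V'=O(M)$ and $U''',V''=O(LM)$. Finally $W'=O(\eta M)$ and $W''=-(M-|S|)$. Apply (9) with $L_1=L$. ∎

## APPENDIX B: PROOFS OF THE MAIN RESULTS

### B.1. *Proof of Theorems 2.1 and 3.1*

Use the dilation on $\mathcal T=\mathcal T_{K_0}$, and let $\sigma=\Lambda'(0)$. For some $\nu=C\mu\ge\mu$, Lemma A.4 gives $\Lambda(t)\ge t\sigma-\nu^2t^2/2$ for $|t|\le t_0$. For constant $t$, (6) and (8) then yield

$$
\int_{\mathcal T}e^{t\sigma}dQ_0\le e^{\nu^2t^2/2}.
$$

Markov's inequality with $t=\pm\sqrt{2\ell}/\nu$ gives $Q_0(\mathcal T,|\sigma|>\nu\sqrt{2\ell})\le2e^{-\ell}$. On the rest of $\mathcal T$, we have $\Lambda(t_*)\ge-\nu\sqrt{2\ell}-\nu^2/2\ge-\varepsilon_\ell$. Applying (8) and (6) with $t=t_*$,

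$$
Q_0(\mathcal T,\beta\in E)\le e^{\varepsilon_\ell}\,\mathbb P(\bar\beta\in E)+2e^{-\ell}.
$$

By (7), inequality (3) holds with $\varepsilon=\varepsilon_\ell+\log\kappa_*$ and $\delta=2\kappa_*e^{-\ell}$. This proves both theorems. ∎

### B.2. *Proof of Theorem 3.2*

Use Lemma A.1 with $\eta$ a small constant and $\ell=cM$. Let $a=8\tau/(n-1)$. If $a>R$, then $\tau^2/(R^2n)>1/128$ and the claimed lower bound is negative. So assume $a\le R$.

Let $\mathcal D$ consist of $n-1$ copies of $(a\mathbf e_1,1)$, and obtain $\bar{\mathcal D}$ by inserting $(R\mathbf e_2,0)$. Let $E=\{|R\beta_2|\le\log3\}$, and let $g_1,g_2$ be the first two columns of $G$.

*Without the extra record.* On $\mathcal G$, stationarity in the first coordinate gives

$$
8\tau\rho'(-a\widehat\beta_1)\le w\sqrt M\|g_1\|\le2\tau,
$$

so $\widehat\beta_1\ge(\log3)/a$. Write $g_1=g_1^\circ+\alpha g_2$ with $g_1^\circ\perp g_2$. Condition on $g_1^\circ$ and all columns but the first, so that $\alpha\sim\mathcal N(0,\|g_2\|^{-2})$.

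Since $F$ depends only on $\beta_1$, the substitution $\beta_2\mapsto\beta_2+\alpha\beta_1$ removes $\alpha$ from the objective. The existence of $\widehat\beta$, and the values of $\widehat\beta_1$ and $\widehat\beta_2+\alpha\widehat\beta_1$, are thus fixed by the conditioning. So $\widehat\beta_2$ is conditionally Gaussian with standard deviation $|\widehat\beta_1|/\|g_2\|$. It follows that

$$
\mathbb P(\widehat\beta(\mathcal D)\in E)\le\frac{a\,\mathbb E\|g_2\|}R+e^{-\ell}\le\frac{8\mu\tau^2}{R^2n}+e^{-\ell}.
$$

*With the extra record.* Let $\check\beta$ minimize $F+\Pi$ on $\{\beta_2=0\}$, and put $\check r_j=\rho'(G_j^\top\check\beta)$. These quantities do not depend on $g_2$. The gradient of $F+\Pi$ equals $(wg_2^\top\check r)\mathbf e_2$ at $\check\beta$. It equals $-R\rho'(R\widehat\beta_2)\mathbf e_2$ at $\widehat\beta=\widehat\beta(\bar{\mathcal D})$. Monotonicity of the gradient gives

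$$
\big(-R\rho'(R\widehat\beta_2)-wg_2^\top\check r\big)\widehat\beta_2\ge0.
$$

Thus $-wg_2^\top\check r\in[R/4,3R/4]$ implies $\widehat\beta\in E$, provided $\widehat\beta$ exists.

The event that $\check\beta$ exists and $\|\check r\|\ge\sqrt M/4$ is independent of $g_2$. It contains $\mathcal G$, since Lemma A.1(b) gives $\sum_j\check r_j\ge M(1/2-C\eta)$. On this event, $x=R/(4w\|\check r\|)$ lies in $[\mu/8,\mu/2]$, and

$$
\mathbb P(x\le N\le3x)\ge2x\Phi'(3x)\ge(\mu/4)\Phi'(3\mu/2).
$$

Hence $\mathbb P(\widehat\beta(\bar{\mathcal D})\in E)\ge(\mu/4)\Phi'(3\mu/2)-2e^{-\ell}$. The ordered pair $(\bar{\mathcal D},\mathcal D)$ gives the result. ∎

### B.3. *Proof of Corollary 3.3*

Here $\tau\asymp\sqrt{pM}\gtrsim p$, so $J$ is bounded exactly when $np/\tau^2$ is bounded. Suppose it is, and fix $\ell$. Eventually $\eta\le c$, and $\eta L\lesssim\sqrt\ell\,J$. Thus $\kappa\le e^{O(\sqrt\ell)}$, and Theorem 3.1 gives the claim on letting $\ell\to\infty$. If instead $np/\tau^2\to\infty$ along a subsequence, Theorem 3.2 bounds $\limsup\delta_{\rm rec}(\varepsilon)$ below by a positive constant independent of $\varepsilon$. ∎

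### B.4. *Proof of Theorem 4.1*

Constants may depend on $(\iota,L_0)$, and $M\ge1/c$ is large. Put $\omega=\iota/(6+3\iota)$, so that $M-2p\ge3\omega M$. We replace $\mathcal G$ by the event that $\|G\|_{\rm op}\le3\sqrt M$ and, for all unit $v$ and all real $x$,

$$
\sum_j(G_j^\top v)_+\ge cM,\qquad\#\{j:|G_j^\top v-x|\le h\}\le p+\omega M,\tag{10}
$$

where $h>0$ is a small constant. We first check that this event has probability at least $1-e^{-cM}$.

For the first inequality in (10), let $\mathcal Y=\{y\in\mathbb R_+^M:\|y\|\le1,\ \|y\|_\infty\le k_0/\sqrt M\}$. Gordon's (1985) min–max inequality gives, with $g\sim\mathcal N(0,I_M)$,

$$
\mathbb E\min_v\max_{y\in\mathcal Y}y^\top Gv\ge\mathbb E\max_{y\in\mathcal Y}y^\top g-\sqrt p-1.
$$

Take $y_j\propto\min((g_j)_+,k_0/2)$. For large $k_0$ and $M$, this shows that the first term on the right is at least any prescribed fraction of $\sqrt{M/2}$. The right side is then at least $c\sqrt M$. The min–max is 1-Lipschitz in $G$, and $\sum_j(G_j^\top v)_+\ge(\sqrt M/k_0)\max_yy^\top Gv$. Gaussian concentration gives the claim.

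For the second inequality, let $k=p+\lceil\omega M\rceil$. Suppose it fails while $\|G\|_{\rm op}\le3\sqrt M$. Then for some $v_0$ in an $h$-net of the sphere, some $k$ coordinates of $Gv_0$ have norm at most $4h\sqrt M$ after centering. The centered vector is standard Gaussian in dimension $k-1\ge\omega M$. For small $h$, a union bound gives probability at most

$$
2^M(3/h)^p(Ch)^{k-1}\le C^Mh^{\omega M-1}\le e^{-M}.
$$

Now work on this event, with $r$ small. As in Lemma A.1(c), $\|\widetilde\beta_0\|\le C$. At most $\omega M$ indices have $|G_j^\top u|>k_1:=3/\sqrt\omega$. Together with (10) at $x=0$, this gives $\nabla^2\Pi\succeq c\tau I_p$ for $\|\beta\|\le C$. So we may take $\kappa=1+CJ$.

The function $\psi'(y)=\rho'(y)\rho'(-y)(1+y+e^y)$ has exactly one zero, $y_0<0$. For every $(\beta,S)$, at least $M-2p-2\omega M\ge\omega M$ indices $j\notin S$ satisfy $|\xi_j|\le k_1$ and $|\xi_j-y_0/b|>h$. For these indices and $b\le C$, the number $b\xi_j$ is bounded, and

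$$
|b\xi_j-y_0|\ge\min(1,h/k_1)\,|y_0|/2.
$$

To see this, consider separately $bk_1\le|y_0|/2$ and $bk_1>|y_0|/2$. Hence $\sum_{j\notin S}\psi'(b\xi_j)^2\ge cM$ and $V\ge cM$.

Let $\mathcal T$ be defined by these two inequalities together with $0<b\le C$, $\|\xi\|^2\le9M$ and $\|s\|\le3M$. Then (7) holds at $t=0$ with $\mathcal T$ in place of $\mathcal T_{K_0}$.

Use the flow $f(x)=\psi'(bx)$, for which $U'=\sum_{j\notin S}\psi'(b\xi_j^\theta)^2$. Since $b\le C$, the field and its derivatives are bounded. So the upper bounds in Lemma A.3 hold for $|\theta|\le1$ with $L_1=1$ and $\varrho=3$. The lower bounds then persist for $|\theta|\le c$. We obtain $|\Lambda''|\le C\mu^2$ and $t_0\ge c\sqrt M/\mu$. The assumption on $\ell+\mu^2$ ensures $t_0\ge\max(1,\sqrt{2\ell}/\mu)$, and the argument of Section B.1 applies. ∎

### B.5. *Proof of Theorem 4.2*

Let $\ell\to\infty$ so slowly that $\eta L\to0$. Then $\mathbb P(\mathcal G)\to1$ and $t_0\to\infty$. In each of the two cases of the theorem, $\kappa_*\to1$.

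*Upper bound.* Take any sequence of neighboring pairs, sets $E$ and radii $r$. Use the translation, and put $K_1=2K_0+20$. For fixed $t$, the bound $|\theta(t)|\le20\eta$ shows that $T_{-t}\mathcal T_{K_0}\subset\mathcal T_{K_1}$. Moreover, $T_tT_{-t}$ is the identity on $\mathcal T_{K_0}$. Let $Q$ be the restriction of $Q_0$ to $\mathcal T_{K_1}$. By (6), (8) and (7),

$$
1\ge\int e^{\Lambda(t)}dQ\ge Q_t(\mathcal T_{K_0})\ge\mathbb P(\mathcal G)/\kappa_*\to1.\tag{11}
$$

Lemma A.4 gives $\Lambda(t)=t\sigma-t^2\nu_\beta^2/2+o(1)$, uniformly on $\mathcal T_{K_1}$ and for bounded $t$, where $\sigma=\Lambda'(0)$. Define $Z=\sigma+(\mu^2-\nu_\beta^2)^{1/2}N$. Then

$$
e^{\Lambda(t)}=(1+o(1))\,\mathbb E_N\,e^{tZ-t^2\mu^2/2},
$$

also when $t$ depends on $\beta$. By (11), the mass of $Q$ tends to 1, and the moment generating function of $Z$ converges to that of $\mathcal N(0,\mu_0^2)$. So $Z$ converges in law to $\mu_0N$.

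For $t\in[0,1]$, concavity gives $tZ-t^2\mu^2/2\ge\min(0,Z-\mu^2/2)$. Use (7) at $t=0$, and (6) and (8) at $t=t_*$. Since $\varepsilon\ge0$,

$$
\mathbb P(\mathcal G,\widetilde\beta_0\in E)-e^\varepsilon\,\mathbb P(\bar\beta\in E)\le\int\mathbb E_N\big(1-e^{\varepsilon+Z-\mu^2/2}\big)_+\,dQ+o(1).
$$

The right side tends to $\mathbb E(1-e^{\varepsilon+\mu_0N-\mu_0^2/2})_+=\delta^{\rm G}_{\mu_0}(\varepsilon)$. The sequence was arbitrary, so (3) gives the upper bound.

*Lower bound.* Take the single record $(R\mathbf e_1,y)$ with $y\in\{0,1\}$. Let $\check\beta$ minimize $\Pi$ on $\{\beta_1=0\}$, and put $\check r_j=\rho'(G_j^\top\check\beta)$. These quantities do not depend on the first column $g_1$.

On $\mathcal G$ we have $\|\nabla\Pi(0)\|+R\le C\eta\tau$. Lemma A.1(d) therefore gives $\|\widehat\beta\|,\|\check\beta\|\le C\eta$. In particular, $\|\check r\|=\sqrt M(1/2+o(1))$.

For $\|\beta\|\le C\eta$, at most $C\eta M$ indices have $|G_j^\top\beta|>\sqrt\eta$. For unit $v$ and $k=\eta^{-1/2}$, parts (a) and (b) of Lemma A.1 give

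$$
\tau\rho''(\sqrt\eta)\big\{\mathbb E\min(N^2,k)-Ck\eta\big\}\le v^\top\nabla^2\Pi\,v\le\frac\tau4(1+C\eta)^2 .
$$

Thus $\nabla^2\Pi=(\tau/4)(I_p+o(1))$ in operator norm on this ball. By stationarity,

$$
\nabla\Pi(\widehat\beta)-\nabla\Pi(\check\beta)=d\,\mathbf e_1,\qquad d=Ry-R\rho'(R\widehat\beta_1)-wg_1^\top\check r=O_p(\tau/\sqrt M).
$$

The left side is an averaged Hessian applied to $\widehat\beta-\check\beta$. Hence $\tau\widehat\beta_1/4=d\,(1+o_p(1))$, and

$$
\frac{2\sqrt M}\tau\Big\{\frac\tau4\widehat\beta_1+R\rho'(R\widehat\beta_1)\Big\}\rightsquigarrow\mathcal N(\mu_0y,1).
$$

The event that this statistic exceeds $\varepsilon/\mu_0+\mu_0/2$ gives $\liminf\delta_{\rm lab}(\varepsilon)\ge\delta^{\rm G}_{\mu_0}(\varepsilon)$. Finally, $\delta_{\rm rec}\ge\delta_{\rm lab}$. ∎

### B.6. *Proof of Proposition 5.1 and Corollary 5.2*

Convexity and Condition 3 imply

$$
\min(1,\|\widehat\beta-\beta_0\|)\le\|\nabla(F+\Pi)(\beta_0)\|/(c_2n).
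$$

The vector $\nabla F(\beta_0)$ has mean zero and second moment at most $nR^2/4$. By Gaussian integration by parts, $\|\mathbb E\nabla\Pi(\beta_0)\|\le\tau\varsigma^2\|\beta_0\|/4$. The total variance of $\nabla\Pi(\beta_0)$ is at most $\tau^2\varsigma^2p/M$. This proves the proposition.

In both cases of the corollary, $\mu=2\varepsilon/(K\sqrt\ell)$ after rescaling, so $\eta\le c$ and $\varepsilon_\ell\le\varepsilon/2$. In case (ii), also $L\le2$ and $J\le2\varepsilon/K$, so $\kappa\le1+\varepsilon/2$. Theorems 2.1 and 3.1 give the privacy claims. Substitution in the proposition gives the rate. ∎

### B.7. *Proof of Corollary 6.1*

A linear change of variables reduces to $\Sigma=I_p$. Write the law of $G_j$ as a mixture that gives weight $q$ to $\mathcal N(0,I_p)$. Condition on the component labels and on all records from the other component.

The number $M'$ of Gaussian records is at least $qM/2$, except with probability $e^{-qM/8}\le e^{-\ell}$. Absorb the other records into $F$ and $\bar F$. Apart from the relation between these two losses, Appendix A and Section B.1 use only that they are nonnegative, convex and $C^2$, together with the bound $(F+\Pi)(0)\le(n+\tau)\log2$. They therefore apply with $M'$ records of total weight $\tau'=wM'$ and with $L'=(n+\tau)/\tau'$. The new parameters satisfy

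$$
\mu'\le\sqrt{2/q}\,\mu,\qquad L'\le2L/q,\qquad J'\le4J/q^2,\qquad\eta\le\eta'\le2\eta/q.
$$

Averaging over the conditioning completes the proof. ∎
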